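# How Much Evidence Can Random Imaginary Data Provide? Sharp Bounds for Covariate-Free Hyperpriors under Rotation-Invariant Designs

Claude

*Autonomous unpublished manuscript*

**Summary:** The power-conditional-expected-posterior (PCEP) prior extends Zellner's $g$-prior by giving the imaginary data a hyperprior. We determine how much this extension can gain, over all hyperpriors that scale with the error standard deviation and do not use the covariates. Two nested normal linear models are compared under a rotation-invariant design, such as a Gaussian one. The smaller model has $R^2$ bounded away from zero and leaves a fixed fraction of the degrees of freedom unused. If the test statistic for the $q$ extra covariates and $q\log(2+g)$ are both $o(n^{1/3})$, the Bayes factor exceeds $K$ times the best fixed-$g$ Bayes factor with limiting probability at most $1/K$, whatever the hyperprior. We also find an explicit detection boundary, valid as long as it is $o(n)$, below which no hyperprior gives a diverging Bayes factor. Under two further growth conditions, one explicit hyperprior on the power parameter attains this boundary without knowledge of $R^2$. The PCEP and hyper-$g$ priors do not attain it in general. Finally, for fixed $n$ and $R^2\to1$, every such hyperprior suffers a form of the conditional Lindley paradox with limiting probability at least one half.

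## 1 Introduction

The $g$-prior (Zellner 1986) and its mixtures (Liang et al. 2008) can be obtained from a fixed imaginary sample. Building on Pérez and Berger (2002), Fouskakis and Ntzoufras (2013) proposed to make this sample random. Their equation (5) allows any hyperprior for the imaginary data. They studied a normal one, which gives the PCEP prior, and showed that it behaves like BIC in large samples. They suggested a hyperprior on the power parameter as the next step. Such hyperpriors were used by Fouskakis, Ntzoufras and Perrakis (2018), and related imaginary-data priors were identified as mixtures of $g$-priors by Fouskakis and Ntzoufras (2022).

The general construction is much larger than the family of mixtures of $g$-priors, since the imaginary data may be discrete, skewed, heavy-tailed or dependent. One might hope to use this freedom against a known weakness. Som, Hans and MacEachern (2014, 2016) showed, for the hyper-$g$, robust and related priors, that a large coefficient shared by two models erases the evidence for the remaining coefficients. They called this the conditional Lindley paradox. Their remedy, like that of Porwal and Rodriguez (2024), uses several scale parameters tied to the covariates.

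We show that, for rotation-invariant designs and under the growth conditions stated below, covariate-free imaginary data cannot improve on the best fixed $g$. We then find the resulting detection boundary and construct a prior that attains it.

Upper bounds on Bayes factors over classes of priors go back to Edwards, Lindman and Savage (1963) and Berger and Sellke (1987); Held and Ott (2016) maximize over $g$ in the linear model. In those problems the null marginal likelihood does not vary with the prior. Here one arbitrary distribution enters both marginal likelihoods, and the bound depends on the fit of the smaller model. Moreno, Girón and Casella (2010) found inconsistency regions for particular priors when the dimension is proportional to $n$. The region found here is common to a whole class of priors and appears already in dimension $o(n)$.

Section 2 defines the class of priors and Section 3 gives the bounds. Section 4 presents the boundary and the prior attaining it, which Section 5 compares with existing priors. Section 6 discusses the assumptions. Proofs are in the Appendix.

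## 2 Imaginary data with an arbitrary hyperprior

### 2.1 Prior distribution

Consider nested models $m_1\subset m_2$, with
$$y\sim N_n(\beta_0\mathbf 1_n+X_\ell\beta_\ell,\ \sigma^2I_n)\quad\text{under }m_\ell .$$
The matrix $X_\ell$ is centred and has full column rank $d_\ell$, where $d_1=d\ge1$ and $d_2=d+q$. Let $V_\ell$ be its column space, $H_\ell$ the projection on $V_\ell$, and $L=\mathbf 1_n^\perp$.

Take the imaginary design equal to the actual one. Write $\xi=wy^*/\sigma$ for the imaginary response $y^*$ in units of $\sigma$, multiplied by the shrinkage weight $w$. The construction of Fouskakis and Ntzoufras (2013) then reads
$$X_\ell\beta_\ell\mid\xi,\sigma\sim N(\sigma H_\ell\xi,\ g\sigma^2H_\ell),\qquad \xi\sim Q,\qquad \pi(\beta_0,\sigma)\propto1/\sigma .\tag{1}$$
Only the centred part of $\xi$ matters, so $Q$ is any probability distribution on $L$. It is the same for both models and does not depend on $\sigma$.

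For $g\ge0$ we denote this class by $\mathcal P_g$. Extra normal noise can be absorbed in $Q$, so $\mathcal P_g$ also contains every common hyperprior on $w$ and on variance parameters $g'\ge g$. The largest class is $\mathcal P_0$.

### 2.2 Marginal likelihood

Let $S_\ell$ be the residual sum of squares of $m_\ell$, and put $\nu=n-1$ and $\tau=1/\sigma$. Up to a common factor, the marginal likelihoods are
$$M_\ell=(1+g)^{-d_\ell/2}\int\!\!\int_0^\infty\tau^{\nu-1}\exp\Big\{-\frac{\tau^2S_\ell}{2}-\frac{|\tau H_\ell y-H_\ell\xi|^2}{2(1+g)}\Big\}\,d\tau\,Q(d\xi),\tag{2}$$
and the Bayes factor is $B^Q=M_2/M_1$.

Put $y_1=H_1y$ and $y_2=(H_2-H_1)y$, and assume $y_1\ne0$ and $S_2>0$. Our results are expressed through
$$s=\frac{|y_1|^2}{S_1}=\frac{R_1^2}{1-R_1^2},\qquad T=\frac{\nu|y_2|^2}{S_1},\tag{3}$$
where $R_1^2$ is the coefficient of determination of $m_1$. When $d+q+T=o(n)$, the ratio $T/q$ is asymptotically the usual $F$ statistic.

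The choice $Q=N(0,(g'-g)I)$ gives Zellner's prior with parameter $g'$. With $h=1/(1+g')$, its Bayes factor is
$$B(h)=h^{q/2}\Big(1-\frac T\nu\,\frac{1-h}{1+sh}\Big)^{-\nu/2},\qquad 0<h\le h_g:=\frac1{1+g}.\tag{4}$$

The PCEP prior with power parameter $\delta$ has $g=w\delta$ and $Q=N(0,w^2\delta I)$. It is therefore the case $g'=\delta w(1+w)$, which is about $2n$ for the recommended hyperparameters.

That prior also uses $\sigma^2\sim IG(a_0,b_0)$ and induces $\beta_0\mid\sigma\sim N(0,g_0\sigma^2/n)$. These choices replace $\nu$ by $n+2a_0$ and add $2b_0+n\bar y^2/(1+g_0)$ to both $S_\ell$. Our proofs use only (2), so they cover this variant, with $s$ and $T$ computed from the modified $S_\ell$.

### 2.3 Covariate-free hyperpriors

Fix $Q$ and a dataset $(X,y)$. Replace the dataset by $(OX,Oy)$, where $O$ is uniform on the orthogonal matrices fixing $\mathbf 1_n$. This leaves all least-squares summaries unchanged, but it can change $B^Q$. Below, $P$ denotes probability over $O$.

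Suppose the rows of the design are independent draws from a multivariate normal distribution and $y$ follows a normal linear model. Then the law of the data is invariant under $O$. Our bounds thus hold conditionally on the least-squares summaries, for every $Q$ chosen without looking at the data.

## 3 Limiting behaviour of the Bayes factor

Let $B^{\max}=\sup_{h\le h_g}B(h)$ and
$$Z_g(T,s)=\sup_{0<h\le h_g}h^{q/2}\exp\Big\{\frac T2\,\frac{1-h}{1+sh}\Big\}.\tag{5}$$
By (4), $Z_g(T,s)\le B^{\max}$. For $s=g=0$, (5) is the classical bound over centred normal priors. In Theorems 1 and 3, all of $d,q,g,s,T$ may vary with $n$.

**Theorem 1.** *Suppose that $\limsup d/n<1$ and that, for some positive $\epsilon=\epsilon_n\to0$,*
$$s\ge\epsilon,\qquad T+q\log(2+g)+\log n=o(n\epsilon^2).\tag{6}$$
*Then, for every $K>0$,*
$$\limsup_{n\to\infty}\ \sup_Q\ P\big\{B^Q>K\,Z_g\big((1+5\epsilon)T,\,s\big)\big\}\le1/K .\tag{7}$$
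*In particular, if $\limsup d/n<1$, $s\ge n^{-1/3}$ and $T+q\log(2+g)=o(n^{1/3})$, then*
$$\limsup_{n\to\infty}\ \sup_Q\ P\{B^Q>K\,B^{\max}\}\le1/K .\tag{8}$$

No moment, symmetry or smoothness condition is placed on $Q$. The constant in (8) is exact in the following sense. Zellner's prior reaches $B^{\max}$ with probability one, while no hyperprior exceeds it by a fixed factor $K>1$ with probability tending to one.

The reason is that a large $y_1$ must be explained either by dispersed imaginary data or by a large $\sigma$. The first makes the prior on the extra coefficients diffuse, and the second weakens the evidence for them. Imaginary data aligned with $y_1$ would avoid both costs. The proof shows that, for most rotations, the posterior cannot select more alignment than it does under a normal hyperprior.

A version of the conclusion holds at every fixed sample size, in the limit considered by Som et al. (2016).

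**Theorem 2.** *Fix $n,d,q,g$ and $S_1\ge S_2>0$, and let $|y_1|\to\infty$. For every $\eta>0$,*
$$\liminf\ \inf_Q\ P\big\{B^Q\le(1+\eta)(1+g)^{-q/2}\big\}\ge\tfrac12 .$$

This holds however large the $F$ statistic is. The constant $(1+g)^{-q/2}$ is the limit of $B(h_g)$, so it cannot be lowered.

## 4 Specification of a hyperprior for the power parameter

Define
$$\Theta(h)=\frac{(1+sh)\log(1/h)}{1-h},\qquad \Theta^*=\Theta_g^*(s)=\min_{0<h\le h_g}\Theta(h),\tag{9}$$
with $\Theta(1)=1+s$. The logarithm of the function maximized in (5) equals
$$\frac q2\,\log\frac1h\,\Big\{\frac{T}{q\,\Theta(h)}-1\Big\}.\tag{10}$$
This suggests $T=q\Theta^*$ as the detection boundary. The minimizing $h$ depends on $s$, however, and a prior must be chosen without knowing $s$.

Take the PCEP prior with a flat baseline, so that $w=1$ and $h=1/(1+2\delta)$. Give $\delta\ge g/2$ the proper hyperprior defined by
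$$\pi(h)\propto\Big\{\frac{1-h}{\log(1/h)}\Big\}^{\nu/2},\qquad0<h\le h_g .\tag{11}$$
This prior belongs to $\mathcal P_g$ and depends only on $n$ and $g$. Under $m_1$ the posterior density of $h$ is proportional to $h^{d/2}\Theta(h)^{-\nu/2}$. The data therefore locate the minimum in (9) themselves.

**Theorem 3.** *Suppose that $\liminf s>0$, $\limsup d/n<1$ and $q\Theta^*=o(n)$. Fix $c\in(0,1)$.*

*(i) If $T\le(1-c)q\Theta^*$, then for every $K>0$,*
$$\limsup_{n\to\infty}\ \sup_Q\ P\{B^Q>K(1+g)^{-cq/4}\}\le1/K .$$

*(ii) Suppose also that $d\,\Theta^*=o(n)$ and $q\log(1+g)+s\to\infty$. Under (11), the Bayes factor tends to infinity if $T\ge(1+c)q\Theta^*$, and to zero if $T\le(1-c)q\Theta^*$.*

With fixed prior odds, no member of $\mathcal P_g$ can therefore make the posterior probability of $m_2$ tend to one below the boundary. Under the conditions of (ii), the single prior (11) does so above it.

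## 5 Comparison with the PCEP and hyper-$g$ priors

For $g=0$ and $R_1^2\le1/2$, the boundary has the closed form
$$\Theta_0^*=1/(1-R_1^2).$$
This follows from $\log(1/h)\ge2(1-h)/(1+h)$ and $2(1+sh)-(1+s)(1+h)=(1-s)(1-h)\ge0$. For larger $R_1^2$, numerical minimization gives the following values.

| $R_1^2$ | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\Theta_0^*$ | 2 | 3.56 | 4.56 | 7.46 |

For example, let $q\to\infty$ with $d+q=o(n)$, and suppose that $R_1^2=0.9$ and the $F$ statistic equals 4. The $p$-value tends to zero, yet the Bayes factor stays bounded in probability under every covariate-free hyperprior.

When $s$ or $g$ is large, $\Theta_g^*(s)\sim\log A$, where $A=\max(s,1+g)$. For the upper bound take $h=1/(A\log A)$. For the lower bound use $\Theta(h)\ge\log(1/h)+sh\ge\log A$. With $d,q$ fixed and $s=n^\kappa$, $\kappa>0$, we obtain the following first-order boundaries.

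| Prior | Boundary for $T/q$ |
|---|---|
| PCEP, $\delta=n$ | $(1+n^{\kappa-1}/2)\log n$ |
| Hyper-$g$, parameter 3 | $(1+\kappa)\log n$ |
| (11) with $g=n$, optimal in $\mathcal P_n$ | $\max(1,\kappa)\log n$ |
| (11) with $g=0$, optimal in $\mathcal P_0$ | $\kappa\log n$ |

The first row follows from (4) with $h\sim1/(2n)$. For the second, the posterior of $sh$ under $m_1$ is beta-prime with parameters $(d+1)/2$ and $(\nu-d-1)/2$, truncated at $s$. Hence $h$ has order $1/(ns)$, in probability and in every fixed positive moment. Averaging (4) gives a Bayes factor of order $(ns)^{-q/2}e^{T/2}$ when $T=O(\log n)$.

For $\kappa<1$, the PCEP boundary thus equals the best available in $\mathcal P_n$. For $\kappa>1$ it can be improved by a factor of order $n^{\kappa-1}$, and no further. The hyper-$g$ boundary exceeds the optimum in $\mathcal P_0$ by $\log n$.

## 6 Discussion

Under the conditions of Theorem 3(ii), the whole gain in first-order detection available from covariate-free imaginary data is obtained by a hyperprior on the power parameter alone.

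Two of the restrictions cannot simply be dropped. First, if $Q$ may depend on the covariates, one can give $V_1$ and $V_2\ominus V_1$ separate normal scales, as in the block $g$-priors of Som et al. (2014). Sending the first scale to infinity gives (4) with $s=0$, so the effect of $s$ disappears. Second, Appendix D shows that (8) fails when $T$ is proportional to $n$.

We do not claim that the exponent $1/3$ in Theorem 1 or the probability $1/2$ in Theorem 2 is optimal. Designs without rotation invariance are not covered. Neither are priors in which the imaginary data give each model its own prior for $\sigma$.

# Appendix

All subspaces and data vectors below are the rotated ones. Put
$$N=n-1-d,\quad r=|H_2y|,\quad u=y_1/|y_1|,\quad v=H_2y/r,\quad W=V_1\ominus\operatorname{span}(u).$$
The angle $\alpha$ between $u$ and $v$ is not random: $\cos\alpha=|y_1|/r$ and $\tan^2\alpha=T/(\nu s)$.

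Let $p$ be the density on $L$ of $\xi+\sqrt{1+g}\,G$, where $G$ is standard normal and independent of $\xi$. Let $p_\ell$ be its marginal on $V_\ell$. Then (2) becomes
$$M_\ell=(2\pi)^{d_\ell/2}\int_0^\infty\tau^{\nu-1}e^{-\tau^2S_\ell/2}\,p_\ell(\tau H_\ell y)\,d\tau.\tag{A.1}$$

## A Derivation of Theorem 1

### A.1 Two lemmas

The first lemma uses conditionally independent copies, a device familiar from Besag and Clifford (1989).

**Lemma 1.** *Let $U,U'$ be conditionally independent and identically distributed given some random element. Let $f\ge0$ and $m>0$ be finite functions. Suppose that an event $\mathcal E$ satisfies $P(\mathcal E^c)\le\rho$ and $E[f(U')1_{\mathcal E}\mid U]\le\gamma\,m(U)$. Then, for $\lambda>0$,*
$$P\{f(U)>\lambda m(U)\}\le2\gamma/\lambda+\sqrt{2\rho}.$$

*Proof.* Let $C=\{f>\lambda m\}$ and $t=P(U\in C)$. By Jensen's inequality, $P(U,U'\in C)\ge t^2$. By symmetry,
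$$P\{U,U'\in C,\ f(U')\ge f(U)\}\ge t^2/2.$$
On $\{U\in C\}$, Markov's inequality gives $P\{\mathcal E,\ f(U')\ge f(U)\mid U\}\le\gamma/\lambda$. Hence $t^2/2\le\rho+t\gamma/\lambda$, which implies the claim. ∎

Given $V_2$ and $W$, the pair $(u,v)$ lies on the unit sphere $\mathbb S^q$ of $V_2\ominus W$ and has an orthogonally invariant law. For $v'\in\mathbb S^q$ put
$$\mu(\tau,v')=(2\pi)^{d_2/2}\tau^{\nu-1}e^{-\tau^2S_2/2}p_2(\tau rv'),$$
so that $M_2=\int_0^\infty\mu(\tau,v)\,d\tau$.

**Lemma 2.** *With $k=\langle u,v'\rangle/\cos\alpha$ and $dv'$ denoting surface measure,*
$$M_1=\frac1{\cos\alpha}\int_{k>0}\int_0^\infty\Big(\frac{\tau r}{\sqrt{2\pi}}\Big)^{q}k^{\nu-1}e^{\tau^2(S_2-k^2S_1)/2}\,\mu(\tau,v')\,d\tau\,dv'.$$

*Proof.* Since $p_1$ is a marginal of $p_2$, (A.1) gives
$$M_1=\frac{(2\pi)^{d/2}}{|y_1|}\int_{x\in V_2\ominus W,\ t>0}t^{\nu-1}e^{-t^2S_1/2}p_2(x)\,dx,\qquad t=\frac{\langle x,u\rangle}{|y_1|}.$$
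Substitute $x=\tau rv'$, for which $t=k\tau$ and $dx=r(\tau r)^q\,d\tau\,dv'$. ∎

### A.2 Decomposition of the Bayes factor

We take $n$ large, with $\epsilon\le1/3$. All estimates are uniform in $Q$. Let $\Pi$ be the posterior of $(\xi,\tau)$ under $m_1$. From (2),
$$B^Q=\int(1+g)^{-q/2}\exp\Big\{\frac{\tau^2|y_2|^2}2-\frac{|\tau y_2-(H_2-H_1)\xi|^2}{2(1+g)}\Big\}\,d\Pi.\tag{A.2}$$
Put $\xi^\perp=\xi-H_1\xi$ and $h(\xi)=(1+g+|\xi^\perp|^2/N)^{-1}\le h_g$. Write $B^Q=B_1+B_2+B_3$ by splitting the integral over the regions
$$\begin{aligned}
\mathcal R_1&=\{\tau^2S_1\le(1+\epsilon)\nu,\ \ \tau^2S_1(1+sh(\xi))\le(1+5\epsilon)\nu\},\\
\mathcal R_2&=\{\tau^2S_1\le(1+\epsilon)\nu,\ \ \tau^2S_1(1+sh(\xi))>(1+5\epsilon)\nu\},\\
\mathcal R_3&=\{\tau^2S_1>(1+\epsilon)\nu\}.
\end{aligned}$$
Abbreviate $Z=Z_g((1+5\epsilon)T,s)$.

### A.3 The main term

Condition on $V_1$ and $y_1$, which fixes $\Pi$ and the three regions. Use an orthonormal basis of $V_2\ominus V_1$ that rotates with the data. In this basis $y_2$ is fixed. The vector $(H_2-H_1)\xi$ is distributed as the first $q$ coordinates of a uniform point on the sphere of radius $|\xi^\perp|$ in $\mathbb R^N$.

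We compare this law with a normal one, as in Diaconis and Freedman (1987). At a point of squared norm $t|\xi^\perp|^2$, $0\le t\le1$, the ratio of its density to that of $N(0,|\xi^\perp|^2I_q/N)$ is
$$\frac{\Gamma(N/2)}{(N/2)^{q/2}\,\Gamma((N-q)/2)}(1-t)^{(N-q-2)/2}e^{Nt/2}.$$
The maximum $C_n\ge1$ occurs at $t=(q+2)/N$. By Stirling's formula, $C_n\sim\{N/(N-q-2)\}^{1/2}\to1$.

A normal convolution now bounds the conditional mean of the integrand in (A.2) by
$$C_n\,h^{q/2}\exp\{(1-h)\tau^2|y_2|^2/2\},\qquad h=h(\xi).$$
This also holds when $\xi^\perp=0$. On $\mathcal R_1$ we have $\tau^2|y_2|^2\le(1+5\epsilon)T/(1+sh)$. Therefore
$$E\,B_1\le C_nZ.\tag{A.3}$$

### A.4 Imaginary data aligned with the fitted values

Condition on $W$. Then $u$ is uniform on the unit sphere of $L\ominus W$, a space of dimension $N+1$. For $x\in L\ominus W$ define
$$a=\langle x,u\rangle,\qquad J_1=\frac{a^2}s,\qquad J_2=\frac{Na^2}{|x|^2-a^2},\qquad\varphi(a)=a^{\nu-1}e^{-a^2/(2s)}1_{\{a>0\}},$$
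$$\mathcal A_u=\{x:\ a>0,\ J_1\le(1+\epsilon)\nu,\ J_1+J_2\ge(1+3\epsilon)\nu\},$$
$$m(u)=\int_{L\ominus W}p(x)\varphi(a)\,dx,\qquad f(u)=\int_{\mathcal A_u}p(x)\varphi(a)\,dx.$$

*Reduction to $f/m$.* Draw $(\xi,\tau)$ from $\Pi$. Put $x^\perp=\xi^\perp+\sqrt{1+g}\,G^\perp$, with $G^\perp$ an independent standard normal vector on $L\ominus V_1$. Then $x=\tau y_1+x^\perp$ has density $p(x)\varphi(a)/m(u)$, and $J_1=\tau^2S_1$.

Given $(\xi,\tau)$, the mean of $|x^\perp|^2$ is $N/h(\xi)$. By Markov's inequality, $|x^\perp|^2\le(1+\epsilon)N/h(\xi)$ with probability at least $\epsilon/(1+\epsilon)$. On this event $J_2\ge sh(\xi)J_1/(1+\epsilon)$. If also $(\xi,\tau)\in\mathcal R_2$, then $x\in\mathcal A_u$, because $(1+5\epsilon)/(1+\epsilon)\ge1+3\epsilon$. The integrand of (A.2) is at most $e^T$ on $\mathcal R_2$, so
$$B_2\le e^T\,\Pi(\mathcal R_2)\le\frac{2e^T}\epsilon\,\frac{f(u)}{m(u)}.\tag{A.4}$$

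*A nearby direction.* Fix $\theta>0$ such that $4\theta(1+2\nu/N)\le1$ for all large $n$. Draw $z$ uniformly on the sphere. Given $z$, draw $u,u'$ independently and uniformly at angle $\psi$ from $z$, where $\sin^2\psi=\theta\epsilon$. Primes mark quantities computed with $u'$.

The angle $\omega$ between $u$ and $u'$ satisfies $1-\cos\omega=\theta\epsilon(1-\zeta_0)$. By invariance, given $u$ and $\omega$, and for fixed $x$ with $a>0$,
$$a'/a=\cos\omega+\sqrt{N/J_2}\ \zeta\sin\omega.\tag{A.5}$$
Here $\zeta_0$ and $\zeta$ are each distributed as one coordinate of a uniform point on $\mathbb S^{N-1}$. Thus $E\zeta=0$, $E\zeta^2=1/N$ and $Ee^{t\zeta}\le e^{t^2/(2N)}$. The same representation holds with $u$ and $u'$ interchanged.

Call $x$ *regular* if $1-2\theta\epsilon\le a/a'\le1-\theta\epsilon/2$. For $x\in\mathcal A_{u'}$ we have $J_2'\ge2\epsilon\nu$. Since $E\sin^2\omega\le2\theta\epsilon$, the interchanged form of (A.5) gives
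$$E\big[(a/a'-1+\theta\epsilon)^2\mid u'\big]\le(\theta\epsilon)^2/N+\theta/\nu .$$
By Chebyshev's inequality, such an $x$ fails to be regular with conditional probability at most
$$\rho_n=4/N+4/(\theta\nu\epsilon^2)\to0.$$
Let $\tilde f$ be the part of the integral $f(u')$ contributed by regular points, and let $\mathcal E=\{\tilde f\ge f(u')/2\}$. Markov's inequality gives $P(\mathcal E^c)\le2\rho_n$.

*Bounding $\tilde f$.* Let $x\in\mathcal A_{u'}$ be regular. Then $a>0$ and $a^2=(1-b)a'^2$ with $0\le b\le4\theta\epsilon$, so
$$J_1=(1-b)J_1',\qquad J_2=\frac{(1-b)J_2'}{1+bJ_2'/N}.$$
The last expression increases with $J_2'$. Replacing $J_2'$ by $\min(J_2',2\nu)$ gives
$$J_1+J_2\ge\frac{1-b}{1+2b\nu/N}(1+3\epsilon)\nu\ge(1-\epsilon)(1+3\epsilon)\nu\ge(1+\epsilon)\nu .$$
Moreover $\Delta:=a'/a-1\ge\theta\epsilon/2$. Since $\log\varphi$ is concave,
$$\varphi(a')\le\varphi(a)\,e^{\Delta(\nu-1-J_1)}\le\varphi(a)\,e^{\Delta J_2}\,e^{-\theta\nu\epsilon^2/2}.$$
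For every $x$ with $a>0$ that is not parallel to $u$, (A.5) gives
$$E[e^{\Delta J_2}\mid u,\omega]\le\exp\big\{-J_2(1-\cos\omega)+\tfrac12J_2\sin^2\omega\big\}\le1.$$
Integrating against $p(x)\,dx$ yields $E[\tilde f\mid u]\le e^{-\theta\nu\epsilon^2/2}m(u)$.

Apply Lemma 1 with $\gamma=2e^{-\theta\nu\epsilon^2/2}$ and $\lambda=e^{-\theta\nu\epsilon^2/4}$. By (6), $T+\log(2/\epsilon)=o(\nu\epsilon^2)$. Together with (A.4), this gives
$$P\{B_2>e^{-\theta\nu\epsilon^2/8}\}\to0.\tag{A.6}$$

### A.5 Small error variance

Condition on $V_2$ and $W$, and now put
$$f(v')=\int_{\tau^2S_1>(1+\epsilon)\nu}\mu(\tau,v')\,d\tau,$$
so that $B_3=f(v)/M_1$. Fix $\eta\in(0,1)$ and let $\psi=\sqrt\epsilon/4$.

Draw $z$ uniformly on $\mathbb S^q$. Given $z$, draw $v,v'$ independently and uniformly from the cap of angular radius $\psi$ about $z$. Complete them independently to pairs $U=(u,v)$ and $U'=(u',v')$, using the conditional law of $u$ given $v$.

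Let $c_\psi$ be the area of this cap. It is proportional to $\int_0^\psi\sin^{q-1}t\,dt$, so $c_{\eta\psi}\le\eta c_\psi$. Hence the event
$$\mathcal E=\{\eta\psi\le\angle(v,v')\le2\psi\}$$
has probability at least $1-\eta$. Given $U$, the density of $v'$ is at most $1/c_\psi$.

By (6), $\tan^2\alpha\le T/(\nu\epsilon)=o(\epsilon)$. On $\mathcal E$, for large $n$, it follows that $k>0$ and
$$b:=1-k^2=\frac{\sin^2\angle(u,v')-\sin^2\alpha}{\cos^2\alpha}\in\Big[\frac{\eta^2\epsilon}{20},\ \frac\epsilon2\Big].$$
In particular $S_2-k^2S_1=S_1(b-T/\nu)>0$. Using $\log(1-b)\ge-b-b^2$, we obtain, for $\tau^2S_1>(1+\epsilon)\nu$,
$$\log\big\{k^{\nu-1}e^{\tau^2(S_2-k^2S_1)/2}\big\}\ge\frac\nu2\big\{-b-b^2+(1+\epsilon)(b-T/\nu)\big\}\ge\frac{\eta^2\nu\epsilon^2}{80}-T.$$

For these $\tau$ we also have $(\tau r)^2\ge s\tau^2S_1\ge\epsilon\nu$. Projecting the cap on a $q$-dimensional ball and inscribing a cube gives $c_\psi\ge(2\sin\psi/\sqrt q)^q$. Since $q=o(n\epsilon^2)$,
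$$c_\psi\Big(\frac{\tau r}{\sqrt{2\pi}}\Big)^q\ge\Big(\frac{2\epsilon\nu\sin^2\psi}{\pi q}\Big)^{q/2}\ge1 .$$

Lemma 2 therefore gives $E[f(v')1_{\mathcal E}\mid U]\le e^{T-\eta^2\nu\epsilon^2/80}M_1$. By Lemma 1,
$$P\{B_3>e^{-\eta^2\nu\epsilon^2/160}\}\le\sqrt{2\eta}+o(1).\tag{A.7}$$

### A.6 Conclusion

We have $Z\ge(1+g)^{-q/2}=e^{-o(n\epsilon^2)}$, so the thresholds in (A.6) and (A.7) are $o(Z)$. For any $0<K'<K$, (A.3) and Markov's inequality then give
$$\sup_QP\{B^Q>KZ\}\le C_n/K'+\sqrt{2\eta}+o(1).$$
Let $n\to\infty$, then $\eta\downarrow0$ and $K'\uparrow K$. This proves (7).

For (8), take $\epsilon=n^{-1/3}$ and note that $Z\le e^{5\epsilon T/2}Z_g(T,s)\le(1+o(1))B^{\max}$. ∎

## B Derivation of Theorem 2

Choose $\tau_0>0$ with $e^{\tau_0^2|y_2|^2/2}\le1+\eta/2$. The region $\tau\le\tau_0$ contributes at most $(1+\eta/2)(1+g)^{-q/2}$ to (A.2). Conditionally on $V_2$ and $W$, the rest equals $f(v)/M_1$, where $f(v')=\int_{\tau_0}^\infty\mu(\tau,v')\,d\tau$.

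Given $(u,v)$, draw $v'$ with density proportional to $k^{\nu-1}$ on the band $0<k\le(S_2/S_1)^{1/2}$. On this band the exponential factor in Lemma 2 is at least one. Hence
$$M_1\ge\Lambda\,E[f(v')\mid u,v],\qquad\Lambda=\Big(\frac{\tau_0r}{\sqrt{2\pi}}\Big)^q\int_{\rm band}k^{\nu-1}\,dv'.$$
The constant $\Lambda$ does not depend on $Q$ or on the rotation. It tends to infinity, since $r\to\infty$ and $\cos\alpha\to1$.

The law of $(v,v')$ is orthogonally invariant. It is therefore determined by the law of $\langle v,v'\rangle$, and so is exchangeable. Thus $P\{f(v')\ge f(v)\}\ge1/2$.

On the event $\{f(v)>\lambda M_1\}$, the conditional probability that $f(v')\ge f(v)$ is at most $1/(\lambda\Lambda)$. Consequently
$$P\{f(v)\le\lambda M_1\}\ge\tfrac12-1/(\lambda\Lambda).$$
Take $\lambda=(\eta/2)(1+g)^{-q/2}$. ∎

## C Derivation of Theorem 3

We use the inequalities $\Theta(h)\ge1+sh$ and $\Theta(h)\ge\log(1/h)$. In particular $\Theta^*\ge\max\{1,\log(1+g)\}$.

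*(i)* The assumptions give $T+q\log(2+g)=o(n)$. Hence (6) holds for large $n$ with
$$\epsilon=\big[\{T+q\log(2+g)+\log n\}/n\big]^{1/3}.$$
Eventually $(1+5\epsilon)(1-c)\le1-c/2$. Then (10) gives $Z_g((1+5\epsilon)T,s)\le(1+g)^{-cq/4}$, and Theorem 1 applies.

*(ii)* The Bayes factor is the mean of $B(h)$ under the posterior of $h$ in model $m_1$, whose density is proportional to $h^{d/2}\Theta(h)^{-\nu/2}$.

Let $h^*$ minimize $\Theta$. The logarithmic derivative of $t/(1-e^{-t})$ lies in $[0,1/2]$ for $t\ge0$. Hence $\Theta(h)\le e^{c/8}\Theta^*$ on $[e^{-c/4}h^*,h^*]$. The posterior probability of the complement of
$$\mathcal H=\{h\le h_g:\ \Theta(h)\le(1+c/2)\Theta^*\}$$
is therefore at most
$$\frac{\{e^{c/8}/(1+c/2)\}^{\nu/2}}{(1-e^{-c/4})\,(e^{-c/4}h^*)^{d/2+1}}.$$
This tends to zero, because $e^{c/8}<1+c/2$, $\log(1/h^*)\le\Theta^*$ and $d\,\Theta^*=o(n)$.

Next, $q\log(1/h)\to\infty$ uniformly on $\mathcal H$. It suffices to check this along subsequences on which $q\log(1+g)$ either diverges or is bounded. The first case is immediate from $h\le h_g$. In the second, $g$ is bounded and $s\to\infty$, so on $\mathcal H$
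$$sh\le\Theta(h)\le2\Theta(1/s)=O(\log s),$$
and $h\to0$ uniformly.

If $T\ge(1+c)q\Theta^*$, then (4) and (10) give $\log B(h)\ge(cq/6)\log(1/h)$ on $\mathcal H$. The Bayes factor therefore diverges.

If $T\le(1-c)q\Theta^*$, then $T/\nu\to0$. Using $-\log(1-t)\le t/(1-T/\nu)$ for $0\le t\le T/\nu$, we obtain $B(h)\le h^{cq/4}\le1$ for all $h$ and all large $n$. The Bayes factor therefore tends to zero. ∎

## D Failure of (8) when $T$ is proportional to $n$

Take $g=0$, and fix $d$, $q$, $s\ge1$ and $T/\nu\in(0,1)$. Let $Q$ be the point mass at $t\xi_0$, where $\xi_0\in L$ is a unit vector. Put $S_0=S_1+|y_1|^2$. Rescaling $\tau$ by $t$ in (2) and applying Laplace's method gives, as $t\to\infty$,
$$-2t^{-2}\log M_\ell\to I_\ell:=|H_\ell\xi_0|^2-\langle y,H_\ell\xi_0\rangle_+^2/S_0 .$$
If $H_2\xi_0=\lambda H_2y$ with $\lambda>0$, then
$$I_1-I_2=\lambda^2|y_2|^2(|y_1|^2-S_2)/S_0>0.$$
By continuity, $I_1>I_2$ for an open set of directions of $H_2\xi_0$.

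In a basis rotating with the data, this direction is uniform on $\mathbb S^{d+q-1}$. Hence $B^Q\to\infty$ as $t\to\infty$ with probability at least some $\rho>0$ that does not depend on $n$. For each $n$ we can thus choose $t$ so that $P\{B^Q>nB^{\max}\}\ge\rho/2$. The conclusion (8) then fails for every $K>2/\rho$. ∎
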